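# ON THE ARG MIN MULTIFUNCTION AND THE LATTICE OPERATIONS FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let \(\Gamma(X)\) be the proper lower semicontinuous convex functions on a real normed space \(X\), and let \(T(X)\) consist of those which, together with their conjugates, are bounded on bounded sets. The slice topology is the weakest topology on \(\Gamma(X)\) for which arg min has closed graph and the operators \(f\to f\vee g\) and \(f\to f\wedge g\) are continuous for each \(g\in T(X)\). Here \(\wedge\) is the closed convex envelope of the minimum. Closedness of the graph may be replaced by the \(T_1\) axiom. If the operations must be uniformly continuous when \(g\) ranges over an order interval of \(T(X)\), then there is a weakest such uniformity, and it induces the Attouch-Wets topology. If they must be jointly continuous on \(\Gamma(X)\times T(X)\), then there is a weakest such topology if and only if \(X\) is finite dimensional.

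## 1. Introduction

Let \(X\ne\{0\}\) be a real normed space. We write \(\Gamma(X)\) for the proper lower semicontinuous convex functions on \(X\), and \(\Gamma(X^*)\) for the proper weak\* lower semicontinuous convex functions on \(X^*\). Throughout, \(Z\) stands for either \(X\) or \(X^*\), with the norm topology, and \(Z\times R\) carries the box norm. The closed ball with center \(z\) and radius \(r\) is \(B(z,r)\). The indicator function of a set \(C\) is \(\iota_C\), and that of \(\{x\}\) is \(\iota_x\).

Conjugation, \(f^*(y)=\sup_x[\langle x,y\rangle-f(x)]\), is an order reversing bijection between \(\Gamma(X)\) and \(\Gamma(X^*)\). If \(g\in\Gamma(Z)\) and both \(g\) and \(g^*\) are real valued, then each \(f\in\Gamma(Z)\) has a supremum and an infimum with \(g\) in \(\Gamma(Z)\), namely
\[
f\vee g=\max\{f,g\},\qquad f\wedge g=(f^*\vee g^*)^*.
\]

**DEFINITION.** A function \(g\in\Gamma(Z)\) belongs to \(T(Z)\) if \(g\) and \(g^*\) are bounded on bounded sets. An *interval* of \(T(Z)\) is a set \(\{g\in\Gamma(Z):g_1\le g\le g_2\}\) with \(g_1,g_2\in T(Z)\).

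Intervals are contained in \(T(Z)\). The simplest members of \(T(Z)\) are the *paraboloids* \(a\|\cdot-z\|^2+c\), where \(a>0\), \(z\in Z\) and \(c\in R\).

Two topologies on \(\Gamma(X)\) are in general use when no assumption is made on \(X\) [4]. For \(U\subset Z\), \(V\subset X^*\) and \(\alpha\in R\), put
\[
N(U,\alpha)=\{f\in\Gamma(Z):\inf f(U)<\alpha\},\qquad N^*(V,\alpha)=\{f\in\Gamma(X):f^*\in N(V,\alpha)\}.
\]
The *slice topology* \(\tau_s\) has as a subbase these sets with \(U\) open in \(X\) and \(V\) open in \(X^*\). This description goes back to Joly [11]; for its equivalence with the description by gap functionals, see Chapter 8 of [4]. When \(X\) is reflexive, \(\tau_s\) is the topology of Mosco convergence.

Next, let \(E(\rho,\varepsilon)\) be the set of pairs \((f,h)\) in \(\Gamma(Z)\) such that each point of either epigraph with norm at most \(\rho\) is within \(\varepsilon\) of some point of the other epigraph. These sets form a base for a metrizable uniformity, which induces the *Attouch-Wets topology* \(\tau_{aw}\). Put \(E^*(\rho,\varepsilon)=\{(f,h):(f^*,h^*)\in E(\rho,\varepsilon)\}\), and let \(\mathcal A\) be the uniformity generated by the sets of both kinds. Beer [3] proved that conjugation is a \(\tau_{aw}\)-homeomorphism of \(\Gamma(X)\) onto \(\Gamma(X^*)\), so \(\mathcal A\) also induces \(\tau_{aw}\). In finite dimensions, both \(\tau_s\) and \(\tau_{aw}\) reduce to the epi-topology [4].

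Let \(\arg\min f\) be the set of minimizers of \(f\). The *graph* of arg min is the set of pairs \((f,x)\) with \(x\in\arg\min f\). Beer and Kenderov [5] considered all the lower semicontinuous functions on a locally compact Hausdorff space with at least two points. They showed that two requirements single out the epi-topology as the weakest possible one: the graph of arg min should be closed, and the maximum and the minimum with a fixed continuous function should be continuous operators. We ask what these requirements single out in the ordered set \(\Gamma(X)\), where local compactness is in general not available and the infimum is a convex envelope.

The stability of \(\tau_s\) and \(\tau_{aw}\) under the operations of convex analysis has been studied at length [2, 4, 9, 12], and Lemmas B and D below are results of that familiar kind. These topologies have also been described through gap and excess functionals [4, 6], and slice convergence through subdifferentials [1]. Our concern is the converse of stability, which does not seem to have been considered: continuity of the operations bounds an *arbitrary* \(T_1\) topology from below. The nearest abstract result that we know, Lawson's theorem that the topology of a compact topological semilattice is determined by its order [13], depends on compactness.

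We show that the answer depends on the kind of continuity required. Separate continuity yields \(\tau_s\) in every normed space (Theorem 1), and uniform continuity yields \(\mathcal A\), hence \(\tau_{aw}\) (Theorem 2). Joint continuity admits a weakest topology only in finite dimensions (Theorem 3). Finally, the paraboloids alone force the slice topology when \(X\) is reflexive, whatever its norm, while they fail to do so in every nonreflexive dual space with its dual norm (Theorem 4).

## 2. Results

Conjugation maps \(T(X)\) onto \(T(X^*)\), maps intervals to intervals, and exchanges \(\vee\) and \(\wedge\). It therefore carries a topology or uniformity on \(\Gamma(X)\) to one on \(\Gamma(X^*)\) with the corresponding continuity properties. This is what we mean by *duality*. We also use the sandwich theorem: if a proper convex function on \(X\) majorizes a real valued continuous concave function, then a continuous affine function lies between them.

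The first lemma is a standard formula. We include its proof because we need it on \(X^*\) without a weak\* closure.

**LEMMA A.** *Let \(f,g\in\Gamma(Z)\), with \(g\) and \(g^*\) real valued and continuous. Then for each \(x\in Z\),*
\[
(f\wedge g)(x)=\inf\{sf(u)+(1-s)g(v):0<s<1,\ su+(1-s)v=x\}.
\]

PROOF. Call the right side \(\varphi(x)\). The function \(\varphi\) is convex, and \(\varphi\ge f\wedge g\).

Suppose \(Z=X\). Taking \(u=v=x\) and letting \(s\to1\) gives \(\varphi\le f\). Fixing \(u\in\operatorname{dom}f\) and letting \(s\to0\) gives \(\varphi\le g\). Thus \(\varphi\) is finite and locally bounded above, hence continuous. It follows that \(\varphi\le f\wedge g\).

Suppose \(Z=X^*\), and let \((f\wedge g)(x)<\beta<\alpha\). On \(X\) define \(F=f^*-\langle x,\cdot\rangle+\beta\) and \(G=g^*-\langle x,\cdot\rangle+\beta\). Since \(\max\{F,G\}\ge0\), the convex set
\[
\{(a,b)\in R^2:a\ge F(y)\text{ and }b\ge G(y)\text{ for some }y\in X\}
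\]
misses the open negative quadrant. Hence \(s_0F+(1-s_0)G\ge0\) on \(\operatorname{dom}F\) for some \(s_0\in[0,1]\). Also, for \(u_0\in\operatorname{dom}f\) we have \(F+G\ge2\beta-f(u_0)-g(2x-u_0)\). Taking \(s=(1-\theta)s_0+\theta/2\) with \(\theta>0\) small, we obtain \(s\in(0,1)\) such that
\[
sf^*\ge\langle x,\cdot\rangle-\alpha-(1-s)g^*\quad\text{on }X.
\]
Insert a continuous affine function \(s(\langle u,\cdot\rangle-c)\) between the two sides, and let \(v=(x-su)/(1-s)\). Then \(f(u)\le c\) and \((1-s)g(v)\le\alpha-sc\). Therefore \(\varphi(x)\le\alpha\). ∎

**LEMMA B.** *Equip \(\Gamma(X)\) with \(\tau_s\). Then arg min has closed graph, and \(f\to f\vee g\) and \(f\to f\wedge g\) are continuous whenever \(g\in\Gamma(X)\) and both \(g\) and \(g^*\) are real valued and continuous.*

PROOF. Suppose \(x\notin\arg\min f\), and let \(\inf f<\alpha<f(x)\). Choose \(y\in X^*\) and \(\beta\in R\) with \(f^*(y)<\beta<\langle x,y\rangle-\alpha\). There are open sets \(U\ni x\) and \(V\ni y\) such that \(\langle x',y'\rangle-\beta>\alpha\) on \(U\times V\). If \(h\in N(X,\alpha)\cap N^*(V,\beta)\), then \(\inf h<\alpha\), whereas \(h>\alpha\) on \(U\). This gives a neighborhood of \((f,x)\) disjoint from the graph.

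Now let \(U\) be open in \(Z\), and let \(g\) be as in Lemma A. The inverse image of \(N(U,\alpha)\) under \(f\to f\vee g\) is \(N(U\cap\{g<\alpha\},\alpha)\). By Lemma A, its inverse image under \(f\to f\wedge g\) is
\[
\bigcup_{0<s<1,\ v\in Z}N\Big(\frac{U-(1-s)v}{s},\ \frac{\alpha-(1-s)g(v)}{s}\Big).
\]
The cases \(Z=X\) and \(Z=X^*\) account for the two kinds of subbasic open sets. ∎

Any converse to Lemma B has to use both operations.

**EXAMPLE.** Let \(X=\ell^2\), and let \(C_n\) be the segment joining \(0\) to \(e_1+e_n\). Declare \(O\subset\Gamma(X)\) open if, for each real valued continuous convex \(g\) with \(\iota_0+g\in O\), we have \(\iota_{C_n}+g\in O\) eventually. Since \((\iota_C+g)\vee g'=\iota_C+(g\vee g')\), the operator \(f\to f\vee g'\) is continuous for each \(g'\in T(X)\).

Every function not of the form \(\iota_0+c\) is isolated. Moreover, each \(x\ne0\) has a neighborhood \(U\) that misses \(C_n\) eventually, and then \(\{h:h=\infty\text{ on }U\}\) is an open set containing each \(\iota_0+c\). So arg min has closed graph. In this topology \(\iota_{C_n}\to\iota_0\). This is false for \(\tau_s\), because \(\iota_0^*=0\), while \(\iota_{C_n}^*>1/2\) on \(B(e_1,1/4)\).

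Now transport this topology by conjugation. The operators \(f\to f\wedge g'\) become continuous, and the new topology still does not contain \(\tau_s\). The graph of arg min is again closed, since every nonconstant function is isolated.

Used together, the two operations detect a small value of \(f\) near a variable point \(z\) and record it at a fixed point. The operator in the next lemma is modeled on the one in the first half of the proof of Lemma C of [5]. It is convexity that moves the information from \(z\) to the origin.

**LEMMA C.** *Let \(\rho\ge0\), \(\varepsilon>0\) and \(t\in R\), and put \(\eta=\varepsilon/[4(\rho+\varepsilon)^2]\). For \(z\in Z\) with \(\|z\|\le\rho\) and \(f\in\Gamma(Z)\), define*
\[
k=t+\frac\varepsilon2+\eta\|\cdot\|^2,\qquad g_z=t+\frac1\varepsilon\|\cdot-z\|^2,\qquad p_z(f)=(f\vee g_z)\wedge k.
\]

(i) *If \(f\ge t+\varepsilon\) on \(B(z,\varepsilon)\), then \(p_z(f)=k\).*

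(ii) *If \(f(z)\le t\), then \(p_z(f)(0)\le k(0)-\varepsilon/8\) and \(\arg\min p_z(f)=\{z\}\).*

PROOF. (i) On \(B(0,\rho+\varepsilon)\) we have \(k\le t+3\varepsilon/4\), so \(k\le f\) on \(B(z,\varepsilon)\). If \(r=\|x-z\|>\varepsilon\), then \(\|x\|\le(\rho+\varepsilon)r/\varepsilon\), and
\[
k(x)\le t+\frac\varepsilon2+\frac{r^2}{4\varepsilon}\le g_z(x).
\]
Thus \(k\le f\vee g_z\) everywhere.

(ii) We have \(p_z(f)(z)\le t\) and \(p_z(f)(-z)\le k(-z)\le t+3\varepsilon/4\). By convexity,
\[
p_z(f)(0)\le t+3\varepsilon/8=k(0)-\varepsilon/8.
\]
The paraboloid \(t+(\eta/2)\|\cdot-z\|^2\) lies below \(g_z\). It also lies below \(k\), because \(\|x-z\|^2\le2\|x\|^2+2\rho^2\) and \(\eta\rho^2\le\varepsilon/4\). It therefore lies below \(p_z(f)\), so that \(z\) is the unique minimizer of \(p_z(f)\). ∎

Lemmas B and C together give our first characterization.

**THEOREM 1.** *Let \(X\) be a normed space, and let \(\tau\) be a topology on \(\Gamma(X)\) such that \(f\to f\vee g\) and \(f\to f\wedge g\) are continuous for each \(g\in T(X)\). The following are equivalent:*

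1. *arg min has closed graph;*
2. *\(\tau\) is a \(T_1\) topology;*
3. *\(\tau\) contains \(\tau_s\).*

*Consequently, \(\tau_s\) is the weakest topology on \(\Gamma(X)\) for which these operators are continuous and arg min has closed graph.*

PROOF. (1) → (2). Suppose \(h\ne f\) lies in the closure of \(\{f\}\), and choose \(z\) with \(f(z)\ne h(z)\). Translations of \(X\) permute the paraboloids and commute with \(\vee\), \(\wedge\) and arg min, so we may assume \(z\ne0\). Let \(t=\min\{f(z),h(z)\}\). By lower semicontinuity, the function with the larger value at \(z\) is at least \(t+\varepsilon\) on \(B(z,\varepsilon)\) for some \(\varepsilon>0\).

By Lemma C with \(\rho=\|z\|\), the sets \(\arg\min p_z(f)\) and \(\arg\min p_z(h)\) are \(\{0\}\) and \(\{z\}\), in some order. But \(p_z\) is continuous, so \(p_z(h)\) lies in the closure of \(\{p_z(f)\}\). Then (1) gives \(\arg\min p_z(f)\subset\arg\min p_z(h)\), a contradiction.

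(2) → (3). Let \(U\) be open in \(X\), and let \(f\in N(U,\alpha)\). Choose \(z\in U\) with \(t=f(z)<\alpha\), and then \(\varepsilon>0\) with \(B(z,\varepsilon)\subset U\) and \(t+\varepsilon\le\alpha\). By Lemma C,
\[
f\in\{h:p_z(h)\ne k\}\subset N(U,\alpha).
\]
The middle set is open, because \(p_z\) is continuous and \(\{k\}\) is closed. Hence \(N(U,\alpha)\in\tau\). Condition (2) is preserved by duality, so the same argument on \(X^*\) gives \(N^*(V,\alpha)\in\tau\) for each open \(V\subset X^*\).

The implication (3) → (1) and the last assertion follow from Lemma B. ∎

The theorem does not depend on our choice of \(T(X)\). Its proof uses only the paraboloids on \(X\) and the conjugates of the paraboloids on \(X^*\). Thus \(T(X)\) may be replaced by any class that contains these functions and is contained in the class of Lemma B. For a Banach space, the latter class is the largest for which the question makes sense. Indeed, if \(g\) has a supremum in \(\Gamma(X)\) with each \(\iota_x\) and an infimum with each \(y\in X^*\), then \(g\) and \(g^*\) are real valued, hence continuous.

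We turn to stronger forms of continuity. Call a uniformity on \(\Gamma(X)\) *compatible* if \(\vee\) and \(\wedge\) are uniformly continuous from \(\Gamma(X)\times I\) to \(\Gamma(X)\) for each interval \(I\) of \(T(X)\).

**LEMMA D.** *The uniformity \(\mathcal A\) is compatible. Moreover, \(\vee\) and \(\wedge\) are jointly \(\tau_{aw}\)-continuous on \(\Gamma(X)\times T(X)\).*

PROOF. For the first assertion, it suffices by duality to treat \(\vee\) on \(\Gamma(Z)\times I\), where \(I\) is an interval of \(T(Z)\) with least element \(g_1\). Fix \(\rho>0\). The members of \(I\) are uniformly bounded on bounded sets, so they have a common Lipschitz constant \(L\) on \(B(0,\rho+1)\).

Let \(\delta\le1\), and let \((f,f')\) and \((g,g')\) lie in \(E(\rho,\delta)\), with \(g,g'\in I\). Suppose \((x,t)\in\operatorname{epi}(f\vee g)\) has norm at most \(\rho\). There are \(x',x''\in B(x,\delta)\) with \(f'(x')\le t+\delta\) and \(g'(x'')\le t+\delta\). Then \((f'\vee g')(x')\le t+(1+2L)\delta\). By symmetry,
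\[
(f\vee g,\ f'\vee g')\in E(\rho,(1+2L)\delta).
\]

Since the values of \(\vee\) majorize \(g_1\), it remains to find, given \(\rho\) and \(\varepsilon\), a set \(E(M,\delta)\) whose pairs \((F,F')\) with \(F,F'\ge g_1\) lie in \(E^*(\rho,\varepsilon)\). Let \(C\ge0\) be an upper bound for \(g_1^*\) on \(B(0,\rho+1)\), so that \(g_1\ge(\rho+1)\|\cdot\|-C\). Take \(M=(\rho+1)(C+\rho+1)\) and \(\delta=\varepsilon/(\rho+1)\).

Let \((F,F')\) be such a pair, and let \((y,s)\in\operatorname{epi}F^*\) have norm at most \(\rho\). If \((x,t)\in\operatorname{epi}F'\) and \(\langle x,y\rangle-t>s\), then
\[
(\rho+1)\|x\|-C\le t<\rho\|x\|+\rho,
\]
so \((x,t)\) has norm at most \(M\). It is therefore within \(\delta\) of a point of \(\operatorname{epi}F\), whence \(\langle x,y\rangle-t\le s+\varepsilon\). This shows that \((y,s+\varepsilon)\in\operatorname{epi}(F')^*\). By symmetry, \((F,F')\in E^*(\rho,\varepsilon)\).

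As \(\mathcal A\) is metrizable, the second assertion follows once we show that a sequence \((g_n)\) in \(T(X)\) converging to \(g\in T(X)\) lies, with its limit, in an interval. Given \(r>0\), let \(C\) be an upper bound for \(g\) on \(B(0,r+2)\). The balls of radius \(2\) about the points \((x,C+2)\), \(\|x\|\le r\), lie in a bounded part of \(\operatorname{epi}g\). For large \(n\), all their points are within \(1\) of \(\operatorname{epi}g_n\). The separation theorem then puts their centers in \(\operatorname{epi}g_n\).

Each of the finitely many remaining \(g_n\) is bounded on \(B(0,r)\). Hence \(g\vee\sup_ng_n\) is bounded on bounded sets. Its conjugate lies below \(g^*\), so it belongs to \(T(X)\). In the same way, \(g^*\vee\sup_ng_n^*\) belongs to \(T(X^*)\), and its conjugate is the lower end of the required interval. ∎

**THEOREM 2.** *Let \(X\) be a normed space. Then \(\mathcal A\) is the weakest compatible uniformity on \(\Gamma(X)\) for which arg min has closed graph. It is also the weakest separated compatible uniformity. In particular, \(\tau_{aw}\) is the weakest topology induced by such a uniformity.*

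PROOF. By Theorem 1, a compatible uniformity gives arg min a closed graph if and only if it is separated. The separated uniformity \(\mathcal A\) is compatible by Lemma D. Let \(\mathcal U\) be any separated compatible uniformity, and fix \(\rho,\varepsilon>0\).

For \(t\in R\), take \(k\), \(g_z\) and \(p_z\) from Lemma C, and put
\[
k_0=(\iota_0+k(0)-\varepsilon/8)\wedge k,\qquad P_z(f)=p_z(f)\vee k_0.
\]
Then \(k_0\ne k\), and \(k_0\in T(X)\) because \(k-\varepsilon/8\le k_0\le k\). For \(\|z\|\le\rho\), Lemma C gives
\[
P_z(f)=k_0\ \text{ if }f(z)\le t,\qquad P_z(f)=k\ \text{ if }f\ge t+\varepsilon\text{ on }B(z,\varepsilon).
\]
Neither value depends on \(z\). Furthermore, the functions \(g_z\) lie in a single interval, since
\[
\tfrac12\|x\|^2-\rho^2\le\|x-z\|^2\le2\|x\|^2+2\rho^2.
\]
So the operators \(P_z\), \(\|z\|\le\rho\), are uniformly equicontinuous. Some member of \(\mathcal U\) omits \((k_0,k)\). Consequently there is a symmetric \(D_t\in\mathcal U\) with the following property: if \((f,h)\in D_t\), \(\|z\|\le\rho\) and \(f(z)\le t\), then \(h<t+\varepsilon\) somewhere on \(B(z,\varepsilon)\).

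Let \(D\in\mathcal U\) be the intersection of the \(D_t\) over the integer multiples \(t\) of \(\varepsilon\) in \([-\rho,\rho+\varepsilon]\). Suppose \((f,h)\in D\), and let \((z,s)\in\operatorname{epi}f\) have norm at most \(\rho\). One of these numbers \(t\) lies in \([s,s+\varepsilon]\), so \((x,s+2\varepsilon)\in\operatorname{epi}h\) for some \(x\in B(z,\varepsilon)\). Since \(D\) is symmetric, \(D\subset E(\rho,2\varepsilon)\). Thus \(E(\rho,2\varepsilon)\in\mathcal U\), and by duality \(E^*(\rho,2\varepsilon)\in\mathcal U\). ∎

One might expect joint continuity to single out a third topology, between \(\tau_s\) and \(\tau_{aw}\). It does not.

**THEOREM 3.** *Let \(X\) be a normed space. Consider the topologies on \(\Gamma(X)\) for which arg min has closed graph and \(\vee\) and \(\wedge\) are jointly continuous on \(\Gamma(X)\times T(X)\). There is a weakest one if and only if \(X\) is finite dimensional.*

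PROOF. By Lemma D and Theorem 1, \(\tau_{aw}\) is such a topology, and each such topology contains \(\tau_s\). In finite dimensions \(\tau_s=\tau_{aw}\), so this is the weakest one.

For the converse, let \(\pi\) be the topology generated by the sets \(\{f:f(x)<\alpha\}\) and \(\{f:f^*(y)<\alpha\}\), where \(x\in X\), \(y\in X^*\) and \(\alpha\in R\). It contains \(\tau_s\), so arg min has closed graph. The set of pairs \((f,g)\in\Gamma(X)\times T(X)\) with \((f\vee g)(x)<\alpha\) is clearly open for \(\pi\). By Lemma A, so is the set of pairs with \((f\wedge g)(x)<\alpha\). The same holds for the conjugates. Hence both operations are jointly \(\pi\)-continuous.

Suppose \(X\) is infinite dimensional and a weakest topology \(\sigma\) exists. Then \(\tau_s\subset\sigma\subset\tau_{aw}\cap\pi\). Let \(q=\|\cdot\|^2\). Since \(\iota_0\vee q\in N(X,1)\), there are \(\sigma\)-open sets \(O_1\ni\iota_0\) and \(O_2\ni q\) such that \(\inf(f\vee g)<1\) whenever \(f\in O_1\) and \(g\in O_2\cap T(X)\). As \(O_1\in\tau_{aw}\), there is \(r>0\) with \(\iota_x\in O_1\) for all \(x\in B(0,r)\). Thus every member of \(O_2\cap T(X)\) is less than \(1\) on \(B(0,r)\).

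On the other hand, \(O_2\in\pi\), and \(g\ge q\) implies \(g^*\le q^*\). So there is a finite set \(S\subset X\) such that \(O_2\) contains every \(g\in\Gamma(X)\) with \(g\ge q\) and \(g=q\) on \(S\). Choose \(y\in X^*\) vanishing on \(S\) with \(\|y\|>1/r\). Then \(q+|\langle\cdot,y\rangle|\) belongs to \(O_2\cap T(X)\) and exceeds \(1\) somewhere on \(B(0,r)\), a contradiction. ∎

The dual half of the proof of Theorem 1 uses the functions \(a\|\cdot\|^2+\langle\cdot,y\rangle+c\). In a Hilbert space these are paraboloids, but in general they are not. Let us say that *paraboloids suffice* for \(X\) if \(\tau_s\) is contained in every topology on \(\Gamma(X)\) for which arg min has closed graph and \(f\to f\vee q\) and \(f\to f\wedge q\) are continuous for each paraboloid \(q\). Whether they suffice depends on the geometry of \(X\).

A Banach space has the *ball generated property* [10] if each closed bounded convex set is an intersection of finite unions of closed balls. Every reflexive space has this property [8, 10]. The proof of the next lemma amounts to showing that certain differences tend to zero in the ball topology of [10].

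**LEMMA E.** *Let \(X\) have the ball generated property. Let \((x_\lambda)\) be a bounded universal net in \(X\), and put \(r(z)=\lim\|x_\lambda-z\|\). If \(y\in X^*\) and \(c<\lim\langle x_\lambda,y\rangle\), then there are \(z_1,\dots,z_n\in X\) and \(\delta>0\) such that \(\langle\cdot,y\rangle>c\) on \(\bigcap_iB(z_i,r(z_i)+2\delta)\).*

PROOF. Suppose not. Letting the finite set increase and \(\delta\) decrease, and passing to a subnet, we obtain a bounded universal net \((v_\mu)\) with \(\langle v_\mu,y\rangle\le c\) and \(\lim\|v_\mu-z\|\le r(z)\) for every \(z\in X\). Put
\[
d(z)=\lim_\mu r(v_\mu+z)=\lim_\mu\lim_\lambda\|x_\lambda-v_\mu-z\|.
\]
For each integer \(j\ge0\) we have \(r((j+1)z)\le r(v_\mu+z)+\|v_\mu-jz\|\), and hence \(r((j+1)z)\le d(z)+r(jz)\). Therefore
\[
j\|z\|-r(0)\le r(jz)\le r(0)+jd(z),
\]
and so \(d(z)\ge\|z\|\) for every \(z\).

There are \(M,\gamma>0\) such that the set \(H=\{x\in B(0,M):\langle x,y\rangle\ge\gamma\}\) contains \(x_\lambda-v_\mu\) for all \(\mu\) and all large \(\lambda\). Since \(0\notin H\), finitely many balls \(B(w_i,s_i)\) with \(s_i<\|w_i\|\) cover \(H\). Passing to the limits in \(\min_i(\|x_\lambda-v_\mu-w_i\|-s_i)\le0\), we get \(d(w_i)\le s_i<\|w_i\|\) for some \(i\), a contradiction. ∎

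**THEOREM 4.** *Let \(X\) be a Banach space.*

(a) *If \(X\) has the ball generated property, in particular if \(X\) is reflexive, then paraboloids suffice for \(X\).*

(b) *Suppose there is a norm one projection of \(X^{**}\) onto \(X\), as is the case when \(X\) is isometric to a dual space. Then paraboloids suffice for \(X\) if and only if \(X\) is reflexive.*

PROOF. (a) Let \(\tau\) be a topology for which arg min has closed graph and both operations with each paraboloid are continuous. The proof of Theorem 1 shows that \(\tau\) is \(T_1\) and contains \(N(U,\alpha)\) for each open \(U\subset X\). We claim that also

\((*)\) if \(h_\lambda\to h\) in \(\tau\), \(h\ge c\in R\), and \((x_\lambda)\) is bounded, then \(\liminf h_\lambda(x_\lambda)\ge c\).

To see this, apply Lemma C on \(X^*\) with \(\rho=0\), \(t=-c\) and any \(\varepsilon>0\). The functions \(g_0\) and \(k\) are conjugates of paraboloids on \(X\), so \(\{f:p_0(f^*)\ne k\}\) is \(\tau\)-open. It contains \(h\), since \(h^*(0)\le-c\). Thus, eventually, there is \(y_\lambda\in B(0,\varepsilon)\) with \(h_\lambda^*(y_\lambda)<-c+\varepsilon\). Then \(h_\lambda(x_\lambda)\ge c-\varepsilon-\varepsilon\|x_\lambda\|\), and \((*)\) follows.

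Suppose \(N^*(V,\alpha)\notin\tau\) for some open \(V\subset X^*\). Then some \(f\) in this set is the \(\tau\)-limit of a net \((f_\lambda)\) outside it. Choose \(y\in V\) and \(\gamma,\varepsilon>0\) with \(\beta=f^*(y)+2\gamma<\alpha\) and \(B(y,\varepsilon)\subset V\). Put \(\varphi_\lambda=f_\lambda-\langle\cdot,y\rangle+\beta\).

If \(\varphi_\lambda\ge-\varepsilon\|\cdot\|\), the sandwich theorem would give \(y'\in B(y,\varepsilon)\) with \(f_\lambda^*(y')\le\beta\), which is excluded. So there is \(u_\lambda\) with \(\varphi_\lambda(u_\lambda)<-\varepsilon\|u_\lambda\|\). Since the sets \(N(U,\cdot)\) are \(\tau\)-open, there is \(C>0\) such that, eventually, \(\varphi_\lambda(v_\lambda)\le C\) for some \(v_\lambda\in B(0,C)\). Put
\[
x_\lambda=\frac{Cu_\lambda+\varepsilon\|u_\lambda\|v_\lambda}{C+\varepsilon\|u_\lambda\|}.
\]
Then \(\|x_\lambda\|\le C/\varepsilon+C\), and \(\varphi_\lambda(x_\lambda)\le0\) by convexity. Pass to a subnet for which \((x_\lambda)\) is universal, and let \(m=\lim\langle x_\lambda,y\rangle\) and \(t=m-\beta\). Then \(\limsup f_\lambda(x_\lambda)\le t\).

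Apply Lemma E with \(c=m-\gamma\). On the resulting intersection of balls,
\[
f\ge\langle\cdot,y\rangle-f^*(y)>t+\gamma.
\]
Let \(q_i\) be the paraboloid with center \(z_i\) that equals \(t\) at distance \(r(z_i)+\delta\) from \(z_i\), and \(t+\gamma\) at distance \(r(z_i)+2\delta\). Then \(h=f\vee q_1\vee\dots\vee q_n\) is at least \(t+\gamma\) everywhere. The functions \(h_\lambda=f_\lambda\vee q_1\vee\dots\vee q_n\) converge to \(h\), yet \(\limsup h_\lambda(x_\lambda)\le t\). This contradicts \((*)\).

(b) By (a), we need only consider nonreflexive \(X\). Let \(\tau\) be the weakest topology making all the functionals \(f\to\inf(p(f)\vee q)\) continuous, where \(q\) is a paraboloid and \(p\) is a finite, possibly empty, composition of lattice operations with paraboloids. Each such operation is \(\tau\)-continuous.

To see that arg min has closed graph, suppose \(f(x_1)<\alpha<\beta<f(x_2)\). For \(i=1,2\), choose a paraboloid \(q_i\) with center \(x_i\) and \(q_i(x_i)<\alpha\), taking \(q_2\) so steep that \(f\vee q_2\ge\beta\). Then
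\[
\{h:\inf(h\vee q_1)<\alpha<\inf(h\vee q_2)\}\times\{x:q_2(x)<\alpha\}
\]
is a neighborhood of \((f,x_2)\) that misses the graph.

It remains to show that \(\tau\) does not contain \(\tau_s\). Let \(P\) be the projection, and choose \(\xi\in\ker P\) and \(y\in X^*\) with \(\langle\xi,y\rangle=2\). Take a bounded net \((x_\lambda)\) in \(X\) converging weak\* to \(\xi\). All limits below are taken along a fixed ultrafilter containing the tails of the index set. Let \(f_\lambda\) be the indicator function of the segment \([0,x_\lambda]\). Since \(f_\lambda^*\ge\langle x_\lambda,\cdot\rangle\), eventually \(f_\lambda^*>1\) on a fixed neighborhood of \(y\). So \((f_\lambda)\) does not \(\tau_s\)-converge to \(\iota_0\). We show that it does \(\tau\)-converge to \(\iota_0\).

Write \(h_\lambda\rightsquigarrow h\) if

(i) \(h_\lambda\le h\) for all \(\lambda\), and the \(h_\lambda\) majorize a common paraboloid;

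(ii) \(h(Pu)\le\lim h_\lambda(u_\lambda)\) whenever \((u_\lambda)\) is bounded and has weak\* limit \(u\in X^{**}\).

In (ii), boundedness on a member of the ultrafilter clearly suffices. By (i), approximate minimizers of the \(h_\lambda\) are bounded, so \(h_\lambda\rightsquigarrow h\) implies \(\inf h_\lambda\to\inf h\). Since \(P\xi=0\), we have \(f_\lambda\rightsquigarrow\iota_0\). Hence it is enough to show that the relation is preserved by both operations with a paraboloid \(q\).

The constant family \(q\) satisfies (ii), because \(\|Pu-z\|\le\|u-z\|\le\lim\|u_\lambda-z\|\) for \(z\in X\). So \(h_\lambda\rightsquigarrow h\) implies \(h_\lambda\vee q\rightsquigarrow h\vee q\).

For \(\wedge\), we may assume, after adding a constant, that \(q\) and all the \(h_\lambda\) majorize \(a\|\cdot\|^2\) for some \(a>0\). Condition (i) is then clear. Let \((u_\lambda)\) and \(u\) be as in (ii), let \(\ell=\lim(h_\lambda\wedge q)(u_\lambda)\), and let \(\varepsilon>0\). By Lemma A, we can write \(u_\lambda=s_\lambda v_\lambda+(1-s_\lambda)w_\lambda\) with \(0<s_\lambda<1\) and
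\[
s_\lambda h_\lambda(v_\lambda)+(1-s_\lambda)q(w_\lambda)\le(h_\lambda\wedge q)(u_\lambda)+\varepsilon\le q(u_\lambda)+\varepsilon.
\]
Thus \(s_\lambda\|v_\lambda\|^2\) and \((1-s_\lambda)\|w_\lambda\|^2\) are bounded. Let \(s=\lim s_\lambda\). If \(0<s<1\), then \((v_\lambda)\) and \((w_\lambda)\) are bounded on a member of the ultrafilter, with weak\* limits \(v\) and \(w\), and
\[
(h\wedge q)(Pu)\le sh(Pv)+(1-s)q(Pw)\le\ell+\varepsilon.
\]
If \(s=1\), then \((1-s_\lambda)\|w_\lambda\|\to0\), so \(\|v_\lambda-u_\lambda\|\to0\) and \(h(Pu)\le\ell+\varepsilon\). If \(s=0\), then in the same way \(q(Pu)\le\ell+\varepsilon\). In every case \((h\wedge q)(Pu)\le\ell+\varepsilon\). Since \(\varepsilon\) is arbitrary, (ii) holds. ∎

Part (a) may be compared with the theorem of Borwein and Vanderwerff [7] that pointwise convergence of distance functions implies slice convergence of closed convex sets exactly when the weak\* and norm topologies agree on the dual sphere. That condition can fail in a reflexive space. With the lattice operations available, functions of the distance to a point determine the slice topology for every norm on a reflexive space.

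Finally, the equivalence of (1) and (2) in Theorem 1 has no counterpart in the nonconvex setting of [5]. On the lower semicontinuous functions on \([0,1]\), pointwise convergence is Hausdorff and makes the maximum and the minimum jointly continuous. Let \(f_n\) equal \(0\) on \(\{1/n,1\}\) and \(1\) elsewhere. Then \(1/n\) minimizes \(f_n\), but \(0\) does not minimize the pointwise limit of \((f_n)\), so the graph of arg min is not closed.
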